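# Detecting and Locating Low-Rank Changes When Nothing Is Measured Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider trace regression with change-points when the design is drawn without repetition from an orthonormal basis of $m_1\times m_2$ matrices, $m_1\ge m_2$, as in matrix completion. The coefficients are bounded, the sampling does not vary with the threshold variable, and the change-points are separated by a fixed fraction of the sample. Only the jumps must have rank at most $r$.

For sample size $N$ and jumps of root-mean-square size $\kappa$, we show that the minimax detection boundary in matrix completion is $\kappa^2\asymp\sqrt{rm_1m_2}/N+r/m_2$. We also determine the minimax localization error for every basis, provided that $r/m_2\lesssim\kappa^2\lesssim\log^{-2}(2m_1)$ and $N\ge\sqrt{m_1m_2}\log^4(2m_1)$. Above the detection boundary it has order $(rm_1m_2)^2/(N\kappa^2)^4$. When $N\kappa^2$ passes the order $r\sqrt{m_1m_2}$, it falls by a factor $m_2/r$, to $rm_1/(N\kappa^2)^2+1/(N\kappa^2)$. The procedure runs in polynomial time and needs no noise moments. The lower bounds use binary responses.

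Finally, consider $m\times m$ completion with binary responses, fixed rank, fixed expected degree and $\kappa<r^{-1/2}$. Deleting the $O_P(1)$ observations on cycles shorter than $2k$ moves the detection boundary to $N\kappa^2\asymp mr^{1-1/k}$. If the design is held fixed, no test improves on the order $mr$ needed for estimation.

**Keywords:** change-point detection, matrix completion, minimax rates, sampling without replacement, signed cycles

## 1. Introduction

Low-rank matrices are often fitted to ratings, panels and images collected over a period in which the matrix may have changed. Shi, Wang and Zou (2024) described this situation by the trace regression model

$$y_i=\langle X_i,\Theta(t_i)\rangle+\epsilon_i,\qquad \Theta(t)=\Theta_s\ \text{ for }\ \tau_s<t\le\tau_{s+1},\quad s=0,\dots,s^\star, \tag{1}$$

where $t_i$ is a threshold variable, $\tau_0=0$ and $\tau_{s^\star+1}=1$. They estimate the matrices and change-points jointly, so their detection guarantee requires each jump to exceed the estimation error. They ask whether low rank can be used to test for a change before estimation, and whether noise as heavy-tailed as Cauchy can be allowed.

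Their first motivating application, a recommendation system, has a feature that makes the testing question delicate. A user rates an item once, so no entry is seen both before and after a change. A single unstructured matrix then explains all the data, and some structure in the jump is indispensable. We study how visible a low-rank jump is in such designs.

**Example 1 (Matrix completion).** The $X_i$ are distinct members of the standard basis. Each observation is an edge of a bipartite graph on the rows and columns.

**Example 2 (General bases).** The $X_i$ are distinct members of any real orthonormal basis, such as a cosine, wavelet or Hadamard basis.

### 1.1 Our contributions

On the methodological side, we give a two-stage procedure that never fits the segment matrices. Its test is a quartic statistic, which counts signed four-cycles in Example 1. The baseline may have full rank, and the sampling probabilities and the noise law may be unknown.

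On the theoretical side, put $D=m_1m_2$ and call $\mathcal E=N\kappa^2$ the energy of a change. In matrix completion, the jump exceeds the minimax estimation error only when $\mathcal E\gtrsim rm_1$. Table 1 describes localization both below and above that level.

**Table 1.** Minimax localization error for any orthonormal basis, under Assumptions 1–3, $r/m_2\lesssim\kappa^2\lesssim\log^{-2}(2m_1)$ and $N\ge\sqrt D\log^4(2m_1)$. Rates and boundaries hold up to constants.

| Energy | Localization error |
|---|---|
| $\mathcal E\lesssim\sqrt{rD}$ | change is undetectable |
| $\sqrt{rD}\lesssim\mathcal E\lesssim r\sqrt D$ | $r^2D^2/\mathcal E^4$ |
| $r\sqrt D\lesssim\mathcal E\lesssim rm_1$ | $rm_1/\mathcal E^2$ |
| $\mathcal E\gtrsim rm_1$ | $1/\mathcal E$ |

For sparse square completion with fixed rank, binary responses and $\kappa<r^{-1/2}$, we also identify where the advantage of testing over estimation comes from. It is carried by the short cycles of the sampling graph. The answer to the testing question is therefore positive for a random design, but negative when the same design is held fixed.

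### 1.2 Related literature

Without change-points, the minimax squared error per entry in noisy matrix completion has order $rm_1/N$ (Koltchinskii et al., 2011; Klopp, 2015). Testing can be easier. For Gaussian sensing of $m\times m$ matrices, energy of order $m$ suffices whatever the rank (Carpentier and Nickl, 2015).

Two papers are closest to our detection results. Carpentier et al. (2018) discovered that the absence of repeated entries matters for inference. For square matrices, growing rank $r\le m^{1/3}$ and unknown noise variance, they proved the lower bound $\sqrt r\,m/N$ for a one-sample test and left its tightness open. Theorem 4(i) uses a prior of their type, with an analysis covering all ranks and shapes. Khetan and Oh (2019) estimated the Schatten-$k$ norm of an incoherent positive semidefinite matrix from $O(mr^{1-2/k})$ entries by counting closed walks. They did not obtain a matching lower bound for uniform sampling. Neither paper treats change-points.

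Several other ideas are borrowed. Jin et al. (2021) use signed four-cycles to test networks, and Mossel et al. (2015) show the role of short cycles below a spectral threshold. Bordenave et al. (2023) study spectral thresholds in sparse completion, and Cai et al. (2021) study subspace estimation for unbalanced matrices. Comparisons of binary with Gaussian second moments appear in Bandeira et al. (2021). Our version, Lemma 10, holds the variance fixed, which cancels the contribution of repeated measurements.

Among change-point results, Enikeeva and Klopp (2021) treat networks with missing links. There each link may be seen repeatedly, and changes are measured in operator norm. Cho and Li (2025) detect dense changes in Gaussian-design regression with a quadratic statistic. Its off-diagonal part vanishes identically when the $X_i$ are orthogonal. To our knowledge, the localization rates of Table 1 and the lower bounds of Theorem 6 are new for these designs.

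### 1.3 Structure of the paper

Section 2 presents the procedure and its minimax analysis. Section 3 treats designs without short cycles and fixed designs. Section 4 concludes. All proofs are in the appendices.

### 1.4 Notations

After transposing if necessary, $m_1\ge m_2\ge r$. Put $L=\log(2m_1)$. The basis is $B_1,\dots,B_D$, and $A_e=\langle B_e,A\rangle$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{S_q}$ for the Frobenius, operator and Schatten-$q$ norms.

For an array $f$ on $\{1,\dots,D\}^k$, $\|f\|$ is its Euclidean norm and $f[A_1,\dots,A_k]$ is the associated multilinear form. If $f$ is symmetric, $f[M^j]$ is the array obtained by inserting $M$ in $j$ arguments.

Fix an error level $\alpha\in(0,1/8]$. Unless stated otherwise, positive constants $c,C$ depend only on $\alpha$ and on the parameters $\gamma,\omega$ below.

## 2. Change-point analysis without repeated measurements

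### 2.1 A two-stage scheme

#### 2.1.1 Model

**Assumption 1 (Sampling).** Each $B_e$ is measured once with probability $p_e\le p$ and is otherwise not measured. A measurement has threshold value $t_e\sim U(0,1)$ and response $y_e$. The outcomes are independent over $e$. The bound $p\le1$ is known, and $N=pD$.

**Assumption 2 (Responses).** We have $|\Theta(t)_e|\le1$ for all $t,e$. For a known function $\psi:\mathbb R\to[-1,1]$,
$$p_e\,\mathbb E\{\psi(y_e)\mid e\text{ is measured at }t\}=p\,g_e(\Theta(t)_e),$$
where the unknown functions $g_e$ have all difference quotients on $[-1,1]$ in $[\gamma,1]$, for some $\gamma>0$.

**Assumption 3 (Changes).** We have $\tau_{s+1}-\tau_s\ge3\omega$ for all $s$, where $1/\omega\ge12$ is a known integer. Each jump $\Delta=\Theta_s-\Theta_{s-1}$ has rank at most $r$ and $\|\Delta\|_F^2\ge\kappa^2D$.

Assumption 2 covers responses in $[-1,1]$ with mean $\Theta(t)_e$, with $\gamma=\min_ep_e/p$. We call such responses *binary* if they take the values $\pm1$.

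It also covers Model (1) with any noise law that does not depend on $t$ and satisfies $\mathbb P(|\epsilon_e|\le1)\ge1/2$, including the standard Cauchy law. Take $\psi(y)$ to be $y/2$ clipped to $[-1,1]$, and $\gamma=\min_ep_e/(4p)$.

#### 2.1.2 Statistics

For a function $\phi$, let $Y(\phi)=\sum_i\psi(y_i)\phi(t_i)X_i$. We use the contrasts
$$\phi_{u,h}=\mathbf 1_{(u,u+h]}-\mathbf 1_{(u-h,u]},\qquad \bar\phi_u=\mathbf 1_{(u+\omega,u+2\omega]}-\mathbf 1_{(u-2\omega,u-\omega]}.$$

For an orthogonal projector $\Pi$ on $\mathbb R^{m_2}$, let $Q_\Pi$ be the symmetrization of the form $\operatorname{tr}(A_1\Pi A_2^\top A_3\Pi A_4^\top)$. For distinct indices, define
$$(f_{2,\Pi})_{ab}=\langle B_a\Pi,B_b\Pi\rangle,\qquad (f_{4,\Pi})_{abcd}=Q_\Pi(B_a,B_b,B_c,B_d).$$
Both arrays are zero whenever an index is repeated. The resulting statistics are sums over pairs or quadruples of observations, so they are computable in polynomial time.

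The thresholds are
$$\zeta=p^2D\sqrt{48/(\alpha\omega)},\qquad \lambda^2=C_1(p\sqrt D+p^2m_1),\qquad \mu_0^2=\gamma^2\omega^2p\,\mathcal E,$$
where $C_1$ is given by Lemma 9.

**Algorithm 1.**

*Stage I: Rough change-points.* Flag $u\in\{\omega,2\omega,\dots,1-\omega\}$ if $f_{4,I}[Y(\phi_{u,\omega})^4]>\zeta$. Let $\hat s$ be the number of maximal runs of consecutive flagged points. Keep the first point of each run.

*Stage II: Local refinements.* For each kept point $u$:

1. Assign the basis indices independently and uniformly to three folds. Let $Y_l$ be the restriction of $Y$ to fold $l$, and put $Z_l=Y_l(\bar\phi_u)$.
2. Form $H=\frac92(Z_1^\top Z_2+Z_2^\top Z_1)$. Let $\Pi$ project onto those of its $r$ leading eigenvectors whose eigenvalues exceed $2\lambda^2$.
3. If $\operatorname{tr}(\Pi H)\ge\mu_0^2/12$, set $R(\phi)=f_{2,\Pi}[Y_3(\phi),Z_3]$. Otherwise set $R(\phi)=f_{4,I-\Pi}[Y_3(\phi),Z_3,Z_3,Z_3]$.
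4. Start from $w=u$ and $h=\omega$. While $h>1/N$, replace $w$ by a maximizer of $R(\phi_{w',h})$ over $w'\in\{w,w\pm h/2,w\pm h\}$, and then halve $h$. Output $w$.

### 2.2 Theoretical analysis

#### 2.2.1 Preview

Without repetitions, the first spectral quantity that can be estimated is the Schatten-4 norm of the jump. Low rank matters because $\|\Delta\|_{S_4}^2\ge\|\Delta\|_F^2/\sqrt r$. At energy of order $r\sqrt D$ the row space becomes learnable, and projecting onto it makes a quadratic statistic available.

#### 2.2.2 Upper bounds

**Theorem 1 (Detection).** Suppose that Assumptions 1–3 hold and that, for a sufficiently large $C$,
$$\kappa^2\ge C\Big(\frac{\sqrt{rD}}N+\frac r{m_2}\Big). \tag{2}$$
With probability at least $1-\alpha$, Stage I returns $\hat s=s^\star$, and its $s$-th point is at distance less than $\omega$ from $\tau_s$ for every $s$. This includes the case $s^\star=0$.

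**Remark 2.** Stage I does not use $r$, $\kappa$ or $\gamma$. Its proof uses rank only through $\|\Delta\|_{S_{4/3}}\le r^{1/4}\|\Delta\|_F$. It therefore also covers near low-rank jumps satisfying this inequality.

**Theorem 3 (Localization).** Under the conditions of Theorem 1, suppose also that $N\ge\sqrt D\,L^4$. With probability at least $1-2\alpha$, Algorithm 1, run with the given $r,\kappa,\gamma$, returns $\hat s=s^\star$ and
$$\max_s|\hat\tau_s-\tau_s|\le C\Big(\frac{r^2D^2}{\mathcal E^4}\mathbf 1\{\mathcal E\le Cr\sqrt D\}+\frac{rm_1}{\mathcal E^2}+\frac1{\mathcal E}\Big).$$

#### 2.2.3 Lower bounds and minimax rates

Fix the basis and consider all models satisfying Assumptions 1–3. Let $\mathcal R^\star$ be the smallest possible sum of the worst-case error probabilities for testing $s^\star=0$ against $s^\star\ge1$. Let $h^\star$ be the infimum of those $h$ for which some procedure, in every model, achieves $\hat s=s^\star$ and $\max_s|\hat\tau_s-\tau_s|\le h$ with probability at least $3/4$.

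**Theorem 4 (Lower bounds).** The following bounds hold already for binary responses, $p_e\equiv p$, $\Theta_0=0$ and at most one change.

(i) In matrix completion, $\mathcal R^\star\ge1-\alpha$ whenever $\kappa^2\le c\min\{1,\sqrt{rD}/N+r/m_2\}$.

(ii) For any basis, suppose that $D\ge C$ and $\kappa\le c/L$. Then $\mathcal R^\star\ge1-\alpha$ if $\mathcal E\le c\sqrt{rD}$. For every $\mathcal E$,
$$h^\star\ge c\min\Big\{1,\ \frac{r^2D^2}{\mathcal E^4}\mathbf 1\{\mathcal E\le cr\sqrt D\}+\frac{rm_1}{\mathcal E^2}+\frac1{\mathcal E}\Big\}.$$

**Corollary 5 (Minimax rates).** In matrix completion, the detection boundary has order $\sqrt{rD}/N+r/m_2$ in $\kappa^2$, whenever this quantity is at most a small constant. For any basis, if $N\ge\sqrt D\,L^4$ and $Cr/m_2\le\kappa^2\le c/L^2$, then
$$h^\star\asymp\begin{cases}r^2D^2/\mathcal E^4,& C\sqrt{rD}\le\mathcal E\le cr\sqrt D,\\[2pt] rm_1/\mathcal E^2+1/\mathcal E,&\mathcal E\ge Cr\sqrt D.\end{cases}$$

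The corollary follows by comparing the theorems, since the quartic term dominates the other two when $\mathcal E\le r\sqrt D$. At $\mathcal E=r\sqrt D$, the two expressions have orders $r^{-2}$ and $(rm_2)^{-1}$. Multiplying the sample size by a constant there improves the best possible accuracy by a factor of order $m_2/r$.

## 3. Extension to designs without short cycles

Consider matrix completion with binary responses, $m_1=m_2=m$ and $p_e=d/m$, so that $N=dm$. We test no change against one change at a given $\tau\in(0,1)$, with jump rank at most $r$ and $\|\Delta\|_F\ge\kappa m$.

For $k\ge2$, delete every observation lying on a cycle of length less than $2k$ in the sampling graph. The expected number deleted is at most $\sum_{2\le j<k}d^{2j}$, which does not grow with $m$. Let $\mathcal R_k$ be the minimax testing risk based on the remaining data.

Let $\mathcal R_{\rm fix}$ be the minimax risk conditional on the whole design $\{(X_i,t_i)\}$, with nothing deleted. Here the worst case over matrices is taken after the design is fixed.

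**Theorem 6 (Girth and fixed designs).** Let $m\to\infty$ with $d,r,k,\tau$ and $\kappa<r^{-1/2}$ fixed. Put
$$\rho=\frac{\tau(1-\tau)N\kappa^2}{rm},\qquad a_j=\frac{r^2\rho^{2j}}{2j}.$$

(i) We have $\limsup\mathcal R_k\le\inf_{j\ge k}8/a_j$. In particular, $\mathcal R_k\to0$ if $\rho>1$.

(ii) If $\rho<1$, then $\liminf\mathcal R_k>0$ and
$$\liminf\mathcal R_k\ge1-\tfrac12\Big\{\exp\Big(\sum_{j\ge k}a_j\Big)-1\Big\}^{1/2}.$$

(iii) If $\rho<1$, then $\mathcal R_{\rm fix}\to1$ in probability.

The risk is thus small when $\rho\ge Cr^{-1/k}$ and close to one when $\rho\le cr^{-1/k}$, with constants independent of $r$ and $k$. The detection boundary is
$$\tau(1-\tau)N\kappa^2\asymp m\,r^{1-1/k}.$$
Shi et al. (2024) formulate their general theory for fixed designs. Part (iii) shows that in that formulation, on almost all of these sparse designs, testing requires the same order of energy as estimation.

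## 4. Conclusion

Low rank allows a change to be detected and located even when nothing is measured twice and the jump is too small to estimate.

Three limitations remain. Our localization lower bound requires $\kappa\lesssim1/L$, and we do not claim optimal localization for larger jumps. The dependence on the spacing $\omega$ is not optimized. Finally, the sampling probabilities may not drift with the threshold variable.

## Appendix A. Key results

### A.1 Upper bounds

Let $\tau$ be a change-point with jump $\Delta$. Suppose that $|\phi|\le1$, $\int\phi=0$, and $\phi$ vanishes outside $(\tau-3\omega,\tau+3\omega]$. The coordinates of $Y(\phi)$ are independent, and
$$\mathbb EY(\phi)=J\int_\tau^1\phi,\qquad |\mathbb EY(\phi)_e|\le p,\qquad \mathbb EY(\phi)_e^2\le p\int\phi^2. \tag{3}$$
Here $J_e=pw_e\Delta_e$ with $w_e\in[\gamma,1]$. With $\bar\Delta=\Delta/\|\Delta\|_F$, it follows that
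$$\gamma p\|\Delta\|_F\le\langle J,\bar\Delta\rangle\le\|J\|_F\le p\|\Delta\|_F. \tag{4}$$
Although $J$ need not have low rank, Hölder's inequality gives, for every $A$,
$$|\langle A,\bar\Delta\rangle|\le\min\{r^{1/4}\|A\|_{S_4},\ r^{1/2}\|A\|_{\rm op}\}. \tag{5}$$

For a symmetric array of order $k$, define $V(f,M)=\sum_{j=1}^kp^j\|f[M^{k-j}]\|^2$. All lemmas are proved in Appendix B.

**Lemma 7.** Let $f$ be symmetric, of order $k\le4$, and zero on repeated indices. Let the pairs $(Y_e,Z_e)$ be independent over $e$. Suppose that $\mathbb EZ=M$, $\mathbb EY=aM$, $\operatorname{Var}Z_e\le p$, $\operatorname{Var}Y_e\le bp$ and $a^2\le b$. Then $f[Y,Z,\dots,Z]$ has mean $af[M^k]$ and variance at most $CbV(f,M)$.

**Lemma 8.** Suppose that $\max_e|M_e|\le p$, and let $\Pi$ be a projector.

(i) If $\operatorname{rank}\Pi\le r$ and $S=\|M\Pi\|_F^2\ge2p^2rm_1$, then $f_{2,\Pi}[M^2]\ge S/2$ and $V(f_{2,\Pi},M)\le p^2rm_1+3pS$.

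(ii) There is an absolute constant $C_0$ such that, if $z=\|M\Pi\|_{S_4}$ satisfies $z^4\ge C_0p^2m_1\|M\|_F^2$, then $f_{4,\Pi}[M^4]\ge z^4/2$ and
$$V(f_{4,\Pi},M)\le C\big(p^4D^2+p^2m_1z^4+pz^4\|M\Pi\|_{\rm op}^2\big).$$
In all cases, $\|f_{4,\Pi}\|\le D$.

**Lemma 9.** Suppose that $N\ge\sqrt D\,L^4$, and fix $u$ with $|u-\tau|<\omega$. Put $M=\omega J$, and let $M_l$ be its restriction to fold $l$. For sufficiently large $C_1$, with probability at least $1-\alpha\omega/2$,
$$\|3M_3-M\|_{\rm op}^2\le C_1p^2m_1,\qquad \big|x^\top Hx-\|Mx\|^2\big|\le\tfrac12\|Mx\|^2+\lambda^2\quad\text{for all unit }x. \tag{6}$$

**Proof of Theorem 1.** If no change lies in $(u-\omega,u+\omega)$, the coordinates of $Y(\phi_{u,\omega})$ are centered. The statistic then has mean zero and variance at most $24p^4D^2$. By Chebyshev's inequality, the probability that any such point is flagged is at most $\alpha/2$.

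Each change has a grid point $u$ with $|u-\tau|\le\omega/2$. There, $M=\mathbb EY(\phi_{u,\omega})=aJ$ with $a\in[\omega/2,\omega]$. By (4) and (5),
$$z^4=\|M\|_{S_4}^4\ge cp^4\|\Delta\|_F^4/r\ge cp^2\mathcal E^2/r.$$
The second term of (2) gives $\|\Delta\|_F^2\ge Crm_1$, so Lemma 8(ii) applies. The first term gives $z^4\ge4\zeta$.

Apply Lemma 7 with $Y=Z$, and use $\|M\|_{\rm op}\le z$. The variance of the statistic divided by its squared mean is at most
$$C\big(r^2D^2/\mathcal E^4+rm_1/\mathcal E^2+\sqrt r/\mathcal E\big).$$
This is arbitrarily small when the constant in (2) is large. Hence all these points are flagged with probability at least $1-\alpha/2$.

At most two grid points are at distance less than $\omega$ from a given change, and they are adjacent. Points associated with different changes are more than $\omega$ apart. Runs and changes therefore correspond one to one. ∎

**Proof of Theorem 3.** There are at most $1/\omega$ pairs of a change $\tau$ and a grid point $u$ with $|u-\tau|<\omega$. It suffices to show that Stage II fails with probability at most $\alpha\omega$ for each fixed pair. A union bound then accounts for the dependence on Stage I.

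Condition on the folds and on the data in folds 1 and 2, and assume (6). The data in fold 3 remain independent, and $\mathbb EZ_3=M_3$. Put $\mu=\gamma\omega p\|\Delta\|_F\ge\mu_0$. By (4),
$$\langle M,\bar\Delta\rangle\ge\mu,\qquad\|M\|_F\le\mu/\gamma.$$
By (2), the ratio $\mu_0^2/(p^2rm_1)$ exceeds any prescribed constant. In particular,
$$\sqrt r\,\|3M_3-M\|_{\rm op}\le\mu_0/12. \tag{7}$$
Applying (6) to each selected eigenvector gives
$$\tfrac13\operatorname{tr}(\Pi H)\le\|M\Pi\|_F^2\le3\operatorname{tr}(\Pi H). \tag{8}$$
Let $f$, of order $k$, be the array chosen in step 3. We first bound $\ell=V(f,M_3)/f[M_3^k]^2$.

*Case I: $\operatorname{tr}(\Pi H)\ge\mu_0^2/12$.* By (7) and (8), $\|M_3\Pi\|_F\ge\mu_0/36$. Lemma 8(i) gives $f[M_3^2]>0$ and
$$\ell\le C(rm_1/\mathcal E^2+1/\mathcal E).$$

*Case II: $\operatorname{tr}(\Pi H)<\mu_0^2/12$.* We claim that $\operatorname{rank}\Pi<r$. Otherwise, compare $\Pi$ with a rank-$r$ projector whose range contains the row space of $\Delta$. Ky Fan's principle and (6) would give
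$$\operatorname{tr}(\Pi H)\ge\mu^2/2-r\lambda^2\ge\mu^2/2-\operatorname{tr}(\Pi H)/2,$$
which is a contradiction.

All unselected eigenvalues are therefore at most $2\lambda^2$, and (6) gives $\|M(I-\Pi)\|_{\rm op}^2\le6\lambda^2$. By (8), $\|M\Pi\|_F\le\mu/2$. Hence
$$\langle M(I-\Pi),\bar\Delta\rangle\ge\mu/2. \tag{9}$$
With (5), this implies $\mu^2\le24r\lambda^2$. Absorbing the term $p^2rm_1$, we see that Case II can occur only when $\mathcal E\le Cr\sqrt D$.

Equations (5), (7) and (9) also give $\|M_3(I-\Pi)\|_{S_4}\ge\mu/(12r^{1/4})$, so Lemma 8(ii) applies. Moreover, $p\|M_3(I-\Pi)\|_{\rm op}^2\le Cp\lambda^2\le Cp^2m_1$. Thus $f[M_3^4]>0$ and
$$\ell\le C(r^2D^2/\mathcal E^4+rm_1/\mathcal E^2).$$

*The search.* Put $\beta=f[M_3^k]/\omega>0$. For $h\le\omega$ and $|w-\tau|\le2h$, equation (3) and Lemma 7 give
$$\mathbb ER(\phi_{w,h})=\beta(h-|w-\tau|)_+,\qquad \operatorname{Var}R(\phi_{w,h})\le Ch\beta^2\ell.$$
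At scale $h$, all candidates belong to $(h/2)\mathbb Z$. At most nine points of this lattice lie within $2h$ of $\tau$. With probability at least $1-C\ell/h$, the statistics at all these points are within $\beta h/8$ of their means.

On that event, suppose the current point is within $h$ of $\tau$. Some candidate has mean at least $3\beta h/4$. The maximizer then has mean at least $\beta h/2$, so it is within $h/2$ of $\tau$.

The failure probabilities over the dyadic scales $h\ge C'\ell$ sum to at most $\alpha\omega/2$ when $C'$ is large. All later moves have total length at most $2C'\ell$. The final error is thus at most $3C'\ell+1/N$. Finally, $1/N\le4/\mathcal E$ because $\kappa\le2$. ∎

### A.2 Lower bounds

Let responses be binary and $p_e\equiv p$. Let $\mathbb P_0$ be the law of the data when $\Theta\equiv0$. As the alternative, take $\Theta(t)=a\phi(t)\Xi$, where $\Xi$ has a finitely supported prior and $|\Theta(t)_e|\le1$.

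Write $G$ for the set of measured indices, and put $\Xi_K=\prod_{e\in K}\Xi_e$. The likelihood ratio is $\mathbb E_\Xi\prod_{e\in G}(1+y_ea\phi(t_e)\Xi_e)$. Conditional on the design, its second moment under $\mathbb P_0$ is
$$\sum_{K\subseteq G}(\mathbb E\Xi_K)^2\prod_{e\in K}a^2\phi(t_e)^2. \tag{10}$$
Let $\theta=pa^2\int\phi^2$, and let $\Xi'$ be an independent copy of $\Xi$. Averaging over the design gives
$$1+\chi^2=\mathcal S(\theta):=\sum_K\theta^{|K|}(\mathbb E\Xi_K)^2=\mathbb E\prod_e(1+\theta\Xi_e\Xi'_e).$$
The testing risk is at least $1-\frac12\sqrt{\mathcal S-1}$, and the Kullback–Leibler divergence is at most $\log\mathcal S$.

**Lemma 10 (Gaussian comparison at fixed variance).** For $0\le\theta<1$ and $\xi=\theta/(1-\theta^2)$,
$$\mathcal S(\theta)\le(1-\theta^2)^{-D/2}\,\mathbb E\exp\Big\{\xi\langle\Xi,\Xi'\rangle-\frac{\xi\theta}2\big(\|\Xi\|_F^2+\|\Xi'\|_F^2\big)\Big\}.$$

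**Lemma 11 (From information to localization).** Take any finitely supported prior on admissible jumps. Let $\mathbb P_\delta$ be the law of the data when $\Theta(t)=\Delta\mathbf 1\{t>1-\delta\}$. Then
$$h^\star\ge\frac{c}{1+\mathrm{KL}(\mathbb P_{1/2}\|\mathbb P_0)}.$$

**Proof of Theorem 4(ii).** Let $U\in\{\pm1\}^{m_1\times r}$ and $V\in\{\pm1\}^{m_2\times r}$ have independent uniform entries, and put $\Xi=UV^\top/\sqrt r$. By Proposition 13, whenever $\|A\|_{\rm op}^2\le r/2$,
$$\mathbb Ee^{\langle A,\Xi\rangle}\le\det(I-AA^\top/r)^{-r/2}\le\exp\big\{\tfrac12\|A\|_F^2(1+\|A\|_{\rm op}^2/r)\big\}. \tag{11}$$
The first inequality needs only $\|A\|_{\rm op}^2<r$.

*The prior.* For each $\varepsilon\in(0,1/2)$ there is $b=b(\varepsilon)$ such that the following event has probability at least $1-\varepsilon$:
$$\mathcal G=\Big\{\big|\|\Xi\|_F^2-D\big|\le b\sqrt D,\ \ \|U\|_{\rm op}^2\le bm_1,\ \ \|V\|_{\rm op}^2\le bm_2,\ \ \max_e|\Xi_e|\le bL\Big\}.$$
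Indeed, in terms of the columns of $U$ and $V$,
$$\|\Xi\|_F^2-D=\frac2r\sum_{j<l}\langle u_j,u_l\rangle\langle v_j,v_l\rangle.$$
The summands are centered and uncorrelated, so the variance is at most $2D$. Proposition 12 bounds the operator norms. The last condition follows from (11) with $A=\pm B_e/2$ and a union bound.

Condition on $\mathcal G$ and set $\Delta=2\kappa\Xi$. This jump is admissible when $D\ge4b^2$ and $\kappa\le1/(2bL)$. For a change at $1/2$, we have $\theta=2p\kappa^2=2\mathcal E/D\le1/2$.

*Energy at most $cr\sqrt D$.* On $\mathcal G$, $\|\Xi\|_{\rm op}^2\le b^2D/r$, so (11) applies to $A=\xi\Xi$. In Lemma 10, first bound both Frobenius norms from below. Then remove the conditioning on $\Xi'$, at the cost of a factor $(1-\varepsilon)^{-1}$. We obtain
$$\log\{(1-\varepsilon)\mathcal S\}\le\frac D2(\theta^2+\theta^4)-\theta^2(D-b\sqrt D)+\frac{\xi^2}2(D+b\sqrt D)\Big(1+\frac{\xi^2b^2D}{r^2}\Big).$$
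Since $\xi^2\le\theta^2(1+4\theta^2)$, the three terms of order $D\theta^2$ cancel. Using $r\le\sqrt D$, we are left with
$$\log\mathcal S\le-\log(1-\varepsilon)+C_\varepsilon(x^2+x^4),\qquad x=\mathcal E/\sqrt{rD}.$$
Taking first $\varepsilon$ and then $x$ small proves the testing claim. Lemma 11 gives $h^\star\ge c\min\{1,x^{-4}\}$.

*Arbitrary energy.* Fix a value of $V$ with $\mathbb P(\mathcal G\mid V)\ge1/2$, and draw $U$ conditionally on $\mathcal G$. If $\mathcal E\le crm_1$, then $1+z\le e^z$ and Proposition 13 give
$$\mathcal S\le4\det\{I-\theta^2(V^\top V)^2/r^2\}^{-m_1/2}\le4\exp\{C\mathcal E^2/(rm_1)\}.$$
For every $\mathcal E$, convexity of the divergence gives
$$\mathrm{KL}(\mathbb P_{1/2}\|\mathbb P_0)\le\tfrac p2\,\mathbb E\|\Delta\|_F^2\le4\mathcal E.$$
The divergence is therefore always at most $C(1+\min\{\mathcal E,\mathcal E^2/(rm_1)\})$. Lemma 11 supplies the remaining two terms. ∎

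**Proof of Theorem 4(i).** Suppose first that $\kappa^2\le r/m_2$. Let $\Delta$ have independent uniform signs in its first $r$ columns and zeros elsewhere. The data then have exactly the law $\mathbb P_0$.

It remains to treat the case where $\kappa$ and $x=\mathcal E/\sqrt{rD}$ are small. Put $b=\lfloor m_2/r\rfloor$ and use only the first $rb\ge m_2/2$ columns. Assign them uniformly to $r$ groups of size $b$, with labels $\pi_j$. Let $\Xi_{ij}=\eta_jU_{i,\pi_j}$, where $\eta$ and $U$ consist of independent uniform signs. Take $\Delta=\sqrt2\kappa\Xi$ and $\tau=1/2$. Then $\theta=p\kappa^2$ and $\theta^2b^2\le\theta^2m_1b\le x^2$.

For $z=\pm1$, we have $1+\theta z=\sqrt{1-\theta^2}\,e^{\xi z}$, now with $\xi=\operatorname{artanh}\theta$. Hence
$$\mathcal S=(1-\theta^2)^{m_1rb/2}\,\mathbb Ee^{\xi\langle\Xi,\Xi'\rangle}.$$
Let $n_{gh}$ count the columns with $(\pi_j,\pi'_j)=(g,h)$, and let $A_{gh}$ be the sum of $\eta_j\eta_j'$ over these columns. Absolute row and column sums of $A$ are at most $b$, so $\|A\|_{\rm op}\le b$. Proposition 13 gives
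$$\mathbb E_{U,U'}e^{\xi\langle\Xi,\Xi'\rangle}\le e^{\beta\|A\|_F^2/2},\qquad \beta=\frac{m_1\xi^2}{1-\xi^2b^2}\le m_1\theta^2(1+C\theta^2b^2).$$
In particular, $\beta b\le Cx^2$. Given the labels, the $A_{gh}$ are independent, and
$$\mathbb Ee^{\beta A_{gh}^2/2}\le\exp\{\beta n_{gh}/2+\beta^2n_{gh}(n_{gh}-1)\}.$$
This is an equality for $n_{gh}\le1$, and follows from Proposition 13 otherwise. Since $\sum n_{gh}=rb\le m_1$, we obtain
$$\mathcal S\le e^{Cx^4}\,\mathbb E\exp\Big\{\beta^2\sum_{g,h}n_{gh}(n_{gh}-1)\Big\}.$$

The last expectation is at most $e^{24\beta^2b^2}$. This is immediate for $r=1$. For $r\ge2$, fix $\pi$, split its groups into two halves, and apply Cauchy–Schwarz. Each half contains at most $2rb/3$ columns. Reveal their labels $\pi'_j$ in turn, and let $T_j$ count the earlier columns with the same pair of labels.

Then $T_j\le b$, and its conditional mean is at most $3b/r$. As $4\beta^2b\le1$, the conditional mean of $e^{4\beta^2T_j}$ is at most $1+24\beta^2b/r$. Multiplying these bounds proves the claim. Thus $\mathcal S\le e^{Cx^4}$. ∎

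### A.3 Designs without short cycles

**Proof of Theorem 6.** Take $\phi(t)=\mathbf 1\{t>\tau\}-(1-\tau)$. Then $\int\phi=0$ and $\int\phi^2=\int_\tau^1\phi=\tau(1-\tau)$.

*Part (i).* Put $v=p\tau(1-\tau)$ and $Z=Y(\phi)$, so that $\mathbb EZ=v\Delta$ and $\mathbb EZ_e^2=v$. For fixed $j\ge k$, let $T$ be the sum of $\prod_{e\in K}Z_e$ over all $2j$-cycles $K$.

The union of two distinct cycles sharing an edge has more edges than vertices. Such unions of bounded size therefore have expected number $O(1/m)$ in the sample. It follows that the deletion leaves $T$ unchanged with probability tending to one. It also follows, uniformly over the matrices, that
$$\operatorname{Var}T\le(vm)^{2j}/(2j)+O(1/m).$$

Under the null, $\mathbb ET=0$. Only $O(m^{2j-1})$ closed walks of length $2j$ repeat a vertex, so under the alternative
$$\mathbb ET=\frac{\|v\Delta\|_{S_{2j}}^{2j}}{2j}+O(1/m)\ge\frac{(vm\kappa)^{2j}r^{1-j}}{2j}-O(1/m).$$
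The square of this lower bound divided by the variance bound tends to $a_j$. Rejecting above half the lower bound gives risk at most $8/a_j+o(1)$.

*Part (ii).* Choose $\kappa'\in(\kappa,r^{-1/2})$ such that the corresponding $\rho'$ is below one, and define $a_j'$ accordingly. Use the sign prior $\Xi=UV^\top/\sqrt r$. Condition on both $U^\top U/m$ and $V^\top V/m$ being within $m^{-1/4}$ of $I$, an event whose probability tends to one.

Take $\Theta(t)=\kappa'\phi(t)\Xi$. This is admissible for large $m$, and $\theta=r\rho'/m$. Each nonzero squared singular value of $\Xi$ is $(1+o(1))m^2/r$. Lemma 10 and the first inequality in (11) yield
$$\limsup\mathcal S\le e^{-r^2\rho'^2/2}(1-\rho'^2)^{-r^2/2}=\exp\Big(\sum_{j\ge2}a'_j\Big). \tag{12}$$

Under the unconditioned prior, $\mathbb E\Xi_K=r^{1-j}$ for a $2j$-cycle, and this expectation is multiplicative over vertex-disjoint cycles. Conditioning changes it by $o(1)$, uniformly over $K$ of bounded size. There are $(1+o(1))m^{2j}/(2j)$ cycles of length $2j$.

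Fix a finitely supported sequence $(n_j)$. The vertex-disjoint unions having $n_j$ cycles of length $2j$ therefore contribute $\prod_j(a'_j)^{n_j}/n_j!+o(1)$ to $\mathcal S$. By Fatou's lemma, the graphs containing a cycle shorter than $2k$ contribute at least
$$\exp\Big(\sum_{j\ge2}a_j'\Big)-\exp\Big(\sum_{j\ge k}a_j'\Big)-o(1).$$
Subtracting this from (12) gives
$$\limsup\sum_{K:\ \operatorname{girth}(K)\ge2k}\theta^{|K|}(\mathbb E\Xi_K)^2\le\exp\Big(\sum_{j\ge k}a_j'\Big). \tag{13}$$

By (10), the sum in (13) bounds $1+\chi^2$ after the deletion. A bounded second moment prevents the risk from tending to zero along any subsequence, by Cauchy–Schwarz. Letting $\kappa'\downarrow\kappa$ gives the stated numerical bound.

*Part (iii).* Given the design, use the same prior, but set to zero every row meeting a cycle shorter than $2k$. There are $O_P(1)$ such rows, so the prior remains admissible with probability tending to one.

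Observations in those rows are fair coins under both hypotheses, and the other observations form no short cycle. By (10), (13) and Jensen's inequality,
$$\limsup\mathbb E(1-\mathcal R_{\rm fix})\le\tfrac12\Big\{\exp\Big(\sum_{j\ge k}a'_j\Big)-1\Big\}^{1/2}.$$
The left side does not depend on $k$. Let $k\to\infty$. ∎

## Appendix B. Technical details

We use the following identities, which hold in every orthonormal basis because they hold in the standard one:
$$\sum_eB_eXB_e^\top=\operatorname{tr}(X)I_{m_1},\qquad\sum_eB_e^\top XB_e=\operatorname{tr}(X)I_{m_2}. \tag{14}$$

**Proof of Lemma 7.** Split each argument into its mean and centered part. The constant term is $af[M^k]$. Each other term is a centered form of some order $j\ge1$, with coefficient array $f[M^{k-j}]$. It either contains one centered $Y$ or is multiplied by $a$.

In the second moment of such a term, only pairs of tuples with the same index set contribute. By Cauchy–Schwarz and independence, each corresponding expectation is at most $bp^j$ in absolute value, including the factor $a^2$ when present. The second moment is thus at most $j!\,bp^j\|f[M^{k-j}]\|^2$. There are at most 15 such terms. ∎

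**Proof of Lemma 8.** (i) By (14), $\sum_e\|B_e\Pi\|_F^2\le rm_1$. Hence
$$f_{2,\Pi}[M^2]=S-\sum_eM_e^2\|B_e\Pi\|_F^2\ge S/2,\qquad\|f_{2,\Pi}\|^2\le rm_1.$$
The $e$-th coordinate of $f_{2,\Pi}[M]$ is $(M\Pi)_e-M_e\|B_e\Pi\|_F^2$. Its squared norm is therefore at most $2S+2p^2rm_1\le3S$.

(ii) Color the indices independently and uniformly with four colors. Let $A^{[l]}$ be four times the restriction of $A$ to color $l$. Then
$$f_{4,\Pi}[A_1,\dots,A_4]=\mathbb E\,Q_\Pi(A_1^{[1]},\dots,A_4^{[4]}). \tag{15}$$
Write $M^{[l]}=M+\Gamma_l$. Each $\Gamma_l$ has independent centered coordinates bounded by $3p$, and $\|\Gamma_l\|_F\le3\|M\|_F$. Proposition 12 and $\|\Gamma\|_{S_4}^4\le\|\Gamma\|_{\rm op}^2\|\Gamma\|_F^2$ give, for large $C_0$,
$$(\mathbb E\|\Gamma_l\|_{\rm op}^4)^{1/4}\le Cp\sqrt{m_1},\qquad(\mathbb E\|\Gamma_l\|_{S_4}^4)^{1/4}\le z/10. \tag{16}$$
We have $|Q_\Pi(A_1,\dots,A_4)|\le\prod_l\|A_l\Pi\|_{S_4}$. Expanding (15) and applying Hölder's inequality gives
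$$|f_{4,\Pi}[M^4]-z^4|\le(1.1^4-1)z^4<z^4/2.$$

Next, (15) and Jensen's inequality give
$$\|f_{4,\Pi}[M^{4-j}]\|\le4^j\,\mathbb E\|Q_\Pi(M^{[1]},\dots,M^{[4-j]},\cdot)\|.$$
The norm on the right does not depend on the basis. Neither symmetrization nor projection of a free argument increases such a norm. We may therefore work with $\operatorname{tr}(A_1A_2^\top A_3A_4^\top)$ in the standard basis. Fixing some of its arguments leaves an array whose norm is at most:

- $D$, with no argument fixed;
- $\sqrt D\,\|A\|_F$, with one fixed;
- $\sqrt{m_1}\,\|A\|_{S_4}\|A'\|_{S_4}$, with two cyclically adjacent ones fixed;
- $\|A\|_F\|A'\|_F$, with two opposite ones fixed;
- $\|A\|_{S_4}\|A'\|_{S_4}\|A''\|_{\rm op}$, with three fixed.

The first bound gives $\|f_{4,\Pi}\|\le D$. Now insert the matrices $M^{[l]}\Pi$, and use (16) and $\|A\|_F\le m_2^{1/4}\|A\|_{S_4}$. This yields
$$V\le C\big\{p^4D^2+p^3D\sqrt{m_2}\,z^2+p^2m_1z^4+pz^4(\|M\Pi\|_{\rm op}^2+p^2m_1)\big\}.$$
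The second term is at most the geometric mean of the first and third. Since $p\le1$, the claim follows. ∎

**Proof of Lemma 9.** Put $\eta^2=p\sqrt D+p^2m_1$. By hypothesis, $L^4\le p\sqrt D$. Proposition 12 gives $\mathbb E\|3M_l-M\|_{\rm op}\le Cp\sqrt{m_1}$ for each fold.

Condition on the folds and put $W_l=Z_l-M_l$. These matrices are independent. Their coordinates are independent, centered, bounded by 2 and of variance at most $p$. Proposition 14 and (14) give, for fixed $A\in\mathbb R^{m_1\times m_2}$,
$$\mathbb E\|W_l\|_{\rm op}\le C(\sqrt{pm_1}+L^2),$$
$$\mathbb E\|A^\top W_l\|_{\rm op}\le C\Big(\sqrt{pm_2}\,\|A\|_{\rm op}+L^2\max_e\|A^\top B_e\|_{\rm op}\Big). \tag{17}$$
For the first bound we used $\sigma^2\le pm_1$ and $\nu^2\le p$. For (17) we used $\sigma^2\le pm_2\|A\|_{\rm op}^2$, $\nu^2\le p\|A\|_{\rm op}^2$ and $\log^3(2m_2)\le Cm_2$.

The function $W\mapsto\|W^\top B_e\|_F$ is convex and 1-Lipschitz. By (14), its second moment at $W_1$ is at most $pm_2$. Proposition 12 and a union bound give
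$$\mathbb E\max_e\|W_1^\top B_e\|_F\le\sqrt{pm_2}+C\sqrt L.$$
Applying (17) conditionally with $A=W_1$ now yields $\mathbb E\|W_1^\top W_2\|_{\rm op}\le C\eta^2$.

Let $O_l$ have $m_2$ orthonormal columns whose span contains the column space of $M_l$. By (17), both $\|O_1^\top W_2\|_{\rm op}$ and $\|O_2^\top W_1\|_{\rm op}$ have expectation at most $C\eta$. By Markov's inequality, all these bounds hold simultaneously, with larger constants, with probability at least $1-\alpha\omega/2$.

On that event, expand $x^\top Hx=9\langle(M_1+W_1)x,(M_2+W_2)x\rangle$. Use $|\langle M_1x,W_2x\rangle|\le\|M_1x\|\,\|O_1^\top W_2\|_{\rm op}$ and its counterpart. For every unit $x$, we get
$$\big|x^\top Hx-\|Mx\|^2\big|\le C(\eta\|Mx\|+\eta^2)\le\tfrac12\|Mx\|^2+C_1\eta^2.\qquad∎$$

**Proof of Lemma 10.** Let $h_k$ be the orthonormal Hermite polynomials, so that $h_0=1$ and $h_1(x)=x$. Adding nonnegative terms gives
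$$\mathcal S(\theta)\le\sum_{k\in\mathbb N_0^D}\theta^{|k|}\Big(\mathbb E\prod_eh_{k_e}(\Xi_e)\Big)^2=\mathbb E\prod_e\sum_{k\ge0}\theta^kh_k(\Xi_e)h_k(\Xi_e').$$
The result follows from Mehler's absolutely convergent formula
$$\sum_k\theta^kh_k(x)h_k(y)=(1-\theta^2)^{-1/2}\exp\{\xi xy-\xi\theta(x^2+y^2)/2\}.\qquad∎$$

**Proof of Lemma 11.** Given $\Delta$, draw independent signs $y_e$ with means $\Delta_e$. Let $g(K)$ be $|K|\log2$ minus the unconditional entropy of $(y_e)_{e\in K}$. Entropy is submodular, so $g$ is supermodular.

We have $F(\delta):=\mathrm{KL}(\mathbb P_\delta\|\mathbb P_0)=\mathbb Eg(K_\delta)$, where $K_\delta$ contains each index independently with probability $p\delta$. Thus $F''$ is $p^2$ times a sum of expected mixed second differences of $g$. Hence $F$ is convex.

The ratio $d\mathbb P_\delta/d\mathbb P_0$ depends only on the observations with $t>1-\delta$. These have the same law under $\mathbb P_\delta$ and $\mathbb P_{\delta+h}$. For $h\le1/4$, it follows that
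$$\mathrm{KL}(\mathbb P_{1/4+h}\|\mathbb P_{1/4})=F(1/4+h)-F(1/4)\le4hF(1/2).$$
Take $h=1/\{18(1+F(1/2))\}$. By Pinsker's inequality, the two laws have total variation distance at most $1/3$. Under one of them, any estimator errs by at least $h/2$ with probability at least $1/3$. ∎

## Appendix C. Several useful facts

**Proposition 12 (Bounded coordinates).** Let $W$ have independent centered coordinates with $|W_e|\le b$. Then
$$\mathbb P\{\|W\|_{\rm op}>Cb(\sqrt{m_1}+t)\}\le2e^{-t^2}.$$
If $F$ is convex and 1-Lipschitz in Frobenius norm, then $\mathbb P\{F(W)>\mathbb EF(W)+Cbt\}\le2e^{-t^2}$.

The first bound follows from Hoeffding's inequality for $x^\top Wy$ and $1/4$-nets of the two unit spheres. The second is Talagrand's convex concentration inequality. See Vershynin (2018).

**Proposition 13 (Sign vectors).** Let $u,v$ be independent uniform sign vectors, with $u\in\{\pm1\}^n$. If $\|A\|_{\rm op}<1$ and $0\le\beta n<1$, then
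$$\mathbb Ee^{u^\top Av}\le\det(I-AA^\top)^{-1/2},\qquad\mathbb Ee^{\beta(\sum_iu_i)^2/2}\le(1-\beta n)^{-1/2}.$$

Both follow from $\cosh z\le e^{z^2/2}$ and the identity $e^{\|x\|^2/2}=\mathbb Ee^{\langle g,x\rangle}$ for a standard Gaussian vector $g$.

**Proposition 14 (Brailovskaya and van Handel, 2024).** Let $S$ be a sum of independent centered $d_1\times d_2$ matrices, each of operator norm at most $R$. Put
$$\sigma^2=\max\{\|\mathbb ESS^\top\|_{\rm op},\|\mathbb ES^\top S\|_{\rm op}\},\qquad\nu^2=\sup_{\|X\|_F=1}\mathbb E\langle S,X\rangle^2,\qquad l=\log(d_1+d_2).$$
Then, with absolute constants,
$$\mathbb E\|S\|_{\rm op}\le2\sigma+C\big(\sqrt{\nu\sigma}\,l^{3/4}+R^{1/3}\sigma^{2/3}l^{2/3}+Rl\big)\le C'\big(\sigma+\nu l^{3/2}+Rl^2\big).$$
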